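# The Surviving Fraction and the Approximability of Robust and Adaptive Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow is fixed before an adversary removes $\Gamma$ arcs. Bertsimas, Nasrabadi, and Stiller approximate the best such flow by a linear optimization model, with a guarantee that depends on the fraction $\beta$ of an optimal flow that survives. We sharpen this dependence.

For adaptive flows, which may be rerouted after the failures, we show that the model achieves the ratio $\max\{0,2-1/\beta\}$ on acyclic networks. Unless FPT = W[1], no polynomial-time algorithm achieves a larger constant for any $\beta\in(0,1)$, even if it only has to return a flow and not its value. Under the same assumption, the best constant factor for minimizing the worst-case loss on acyclic networks is 2. Given the recently announced NP-hardness of approximating uniform sparsest cut, P ≠ NP suffices for both lower bounds.

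For path-based flows on arbitrary networks, we prove that the worst-case ratio of the model is exactly $4\beta/(1+\beta)^2$ for $\beta\le 1/3$ and $(9\beta-1)/(8\beta)$ for $\beta\ge 1/3$. We also obtain a $9/8$-approximation for the worst-case loss of a path-based flow of prescribed value.

*Subject classifications:* network flows; robust optimization; approximation algorithms; computational complexity.

## 1. Introduction

The operator of a pipeline or communication network often has to commit to a flow before knowing which links will fail. Two models describe what happens after $\Gamma$ arcs are lost. In the *path-based* model of Aneja et al. (2001), all flow on a damaged path disappears. In the *adaptive* model of Bertsimas et al. (2013), the flow may be rerouted, but no arc may carry more than it did before. In both, the goal is to maximize the amount that reaches the sink in the worst case.

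Both problems are hard. Bertsimas et al. (2013) prove that computing the optimal adaptive value is strongly NP-hard, starting from the network interdiction problem of Wood (1993). Chestnut and Zenklusen (2017) relate the approximability of interdiction to that of the densest subgraph problem. These results concern the *value*. Ridremont et al. (2017) point out that constructing a best flow might be easier than evaluating it, and leave this question open. For the path-based model, Disser and Matuschke (2020) prove NP-hardness when $\Gamma$ is part of the input, and Matuschke (2025) proves it for every fixed $\Gamma\ge2$.

On the algorithmic side, Bertsimas et al. (2013) propose a linear optimization (LO) model that maximizes the flow value minus $\Gamma$ times the largest arc flow. Their Theorem 5 bounds its error in the path-based model by $(1-\rho)/\rho$ times the flow lost by an optimal solution. Here $\rho$ is the maximum coverage factor of Ageev and Sviridenko (1999). If an optimal flow retains a fraction $\beta$ of its value, the resulting ratio is

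$$1-\frac{1-\rho}{\rho}\cdot\frac{1-\beta}{\beta}. \tag{1}$$

For $\rho=1-1/e$ the coefficient $(1-\rho)/\rho$ is about $0.582$, and (1) gives nothing for $\beta\le 1/e$. For the adaptive problem, they obtain $\beta$ times (1), provided that an optimal adaptive flow retains a fraction $\beta$ *without* rerouting. Bertsimas et al. (2016) analyze the same model in terms of $\Gamma$ and obtain factors of $\Gamma$ and about $\Gamma/4$ for the adaptive and path-based problems, respectively.

Thus, the surviving fraction gives guarantees that do not deteriorate with the number of failures. We ask how strong such guarantees can be.

**Our contribution.** Throughout, $\Gamma$ is part of the input.

1. We determine the approximation threshold of the adaptive problem on acyclic networks, assuming FPT ≠ W[1]. If an optimal flow retains a fraction $\beta$ after rerouting, the LO model achieves $\max\{0,2-1/\beta\}$, and no polynomial-time algorithm achieves a larger constant. In particular, a constant ratio is possible exactly when $\beta>1/2$. The corresponding threshold for minimizing the loss is 2. With directed cycles, no constant ratio is possible for any $\beta<1$.
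2. These lower bounds apply to algorithms that only return a flow, so they give a conditional answer to the question of Ridremont et al. They also hold under P ≠ NP if one accepts the sparsest cut theorem in the preprint of OpenAI (2026).
3. For the path-based problem on arbitrary networks, we replace the coefficient $0.582$ by the best possible one for the LO model, $1/8$. We also find the exact worst-case ratio of the model for every $\beta$. It is positive for all $\beta>0$ and equals $7/8$ at $\beta=1/2$. Under the hypothesis used by Bertsimas et al. (2013) for adaptive flows, we improve their ratio to $\beta$.

We do not improve the known bounds in terms of $\Gamma$ alone. Our tightness statement for the path-based problem concerns the LO model and not all algorithms.

Several ingredients come from earlier work. Describing the LO optimum by two cuts goes back to Burch et al. (2003). Bertsimas et al. (2016) also use two cuts, and our path-based analysis is close in spirit to theirs. The constant $9/8$ mirrors the $8/9$ integrality gap found by Caskurlu et al. (2017) for covering the edges of a bipartite graph. The hardness proof uses the time expansion of Ford and Fulkerson (1962) and, like Bertsimas et al. (2013), protects arcs by splitting them into parallel copies. Its last step is a pruning argument of the kind used for membership comparable sets (Beigel et al. 1995, Ogihara 1995).

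**Structure of the paper.** In §2, we define the problems and examine the LO model. Section 3 gives the approximation and hardness results for adaptive flows. Section 4 treats the path-based formulation, and §5 concludes.

## 2. The Linear Optimization Model

Let $G=(V,E)$ be a directed network with source $s$, sink $t$, and rational capacities $u\ge0$. Parallel arcs are allowed. We assume that no arc enters $s$ or leaves $t$, and that $1\le\Gamma\le|E|$. A *flow* is a vector $0\le x\le u$ that satisfies flow conservation outside $\{s,t\}$. Its value is denoted by $\operatorname{Val}(x)$. A flow is *acyclic* if its support contains no directed cycle.

A *cut* is a set $S\subseteq V$ with $s\in S$ and $t\notin S$. We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering it. The *adaptive value* of $x$ is the maximum flow value under capacities $x$ after the worst removal of at most $\Gamma$ arcs. Equivalently,

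$$\operatorname{AVal}(x)=\min\{x(\delta^+(S)\setminus F): S\text{ a cut},\ F\subseteq E,\ |F|\le\Gamma\}.$$

In the path-based formulation, a flow comes with a decomposition into $s$-$t$-paths and cycles. Its *robust value* $\operatorname{RVal}(x)$ is the minimum, over $|F|\le\Gamma$, of the flow on paths that avoid $F$. We always have $\operatorname{RVal}(x)\le\operatorname{AVal}(x)\le\operatorname{Val}(x)$.

The *adaptive maximum flow problem* asks for a flow maximizing $\operatorname{AVal}$, and the *path-based robust maximum flow problem* for one maximizing $\operatorname{RVal}$. We also consider the following variant.

**Minimum Loss Problem**

*Input:* A network, a number $\Gamma$, and a demand $W$ not exceeding the maximum flow value.

*Task:* Among the flows of value $W$, find one that minimizes the *adaptive loss* $W-\operatorname{AVal}(x)$ or, in the path-based version, the *robust loss* $W-\operatorname{RVal}(x)$.

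For a vector $0\le c\le u$, let

$$Z(c):=\max\{\operatorname{Val}(y)-\Gamma\theta:\ y\text{ a flow},\ y\le c,\ y_e\le\theta\ \ \forall e\in E\}. \tag{2}$$

The LO model of Bertsimas et al. (2013) is Problem (2) with $c=u$. Let $\tilde x$ be the flow in any of its optimal solutions, with any decomposition. Each failure destroys at most $\theta$ units, and $Z$ is monotone. Hence

$$\operatorname{AVal}(\tilde x)\ge\operatorname{RVal}(\tilde x)\ge Z(u)\ge Z(x)\quad\text{for every flow }x. \tag{3}$$

For the minimum loss problem, we use the LO model

$$\max\{\operatorname{Val}(y)-\Gamma\theta:\ x,y\text{ flows},\ \operatorname{Val}(x)=W,\ y\le x,\ y_e\le\theta\ \ \forall e\in E\}. \tag{4}$$

Given an optimal solution $(\hat x,\hat y,\hat\theta)$, we decompose $\hat x$ by decomposing the flows $\hat y$ and $\hat x-\hat y$ separately. Then

$$\operatorname{AVal}(\hat x)\ge\operatorname{RVal}(\hat x)\ge Z(x)\quad\text{for every flow }x\text{ of value }W. \tag{5}$$

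All our guarantees therefore follow from lower bounds on $Z(x)$.

**Lemma 1.** *Let $x$ be a flow with $Z(x)<\operatorname{AVal}(x)$. There are cuts $S_1,S_2$ and arc sets $F_1,F_2$ with $a:=|F_1|<\Gamma<b:=|F_2|$ such that*

$$Z(x)=pr_1+(1-p)r_2,\qquad p:=\frac{b-\Gamma}{b-a},\qquad r_i:=x(\delta^+(S_i)\setminus F_i).$$

*Moreover, $r_1\ge\operatorname{AVal}(x)$.*

**Proof.** For fixed $\theta\ge0$, the MaxFlow-MinCut Theorem shows that the largest value of $y$ in (2) is $\min_{S,F}\{x(\delta^+(S)\setminus F)+\theta|F|\}$. By LO duality, $Z(x)$ is the minimum expectation of $x(\delta^+(S)\setminus F)$ over distributions on pairs $(S,F)$ with $\mathbb E|F|\le\Gamma$.

We may require $\mathbb E|F|=\Gamma$, since moving probability to a pair with $F=E$ does not increase the objective. A basic optimal solution is then supported on at most two pairs. If all pairs in its support had $|F|=\Gamma$, we would have $Z(x)\ge\operatorname{AVal}(x)$. Thus, there are two pairs with $a<\Gamma<b$, and $\mathbb E|F|=\Gamma$ determines $p$. The last claim holds because $a<\Gamma$. □

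**Lemma 2.** *In the setting of Lemma 1, every decomposition of $x$ satisfies*

$$\operatorname{RVal}(x)-r_2\le\Big(1-\frac{\Gamma}{b}\Big)(\operatorname{Val}(x)-r_2), \tag{6}$$

$$\operatorname{RVal}(x)-r_2\le\Big(1-\frac{\Gamma-a}{b}\Big)(r_1-r_2). \tag{7}$$

**Proof.** Let $h(F)$ be the flow on paths that avoid $F$. Every path crosses $S_i$, so $h(F_i)\le r_i$. Given $F_0$ with $|F_0|\le\Gamma$, remove $F_0$ together with a uniformly random subset of $F_2$ of size $\Gamma-|F_0|$. A path that meets $F_2$ is destroyed with probability at least $q:=(\Gamma-|F_0|)/b$. Hence

$$\operatorname{RVal}(x)\le(1-q)h(F_0)+q\,h(F_2).$$

Taking $F_0=\emptyset$ gives (6), and taking $F_0=F_1$ gives (7). □

## 3. The Adaptive Maximum Flow Problem

### 3.1. Approximation Results

We first show that, for an acyclic flow, the LO bound overestimates the adaptive loss by a factor of at most two.

**Theorem 1.** *Every acyclic flow $x$ satisfies*

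$$\operatorname{Val}(x)-Z(x)\le\Big(2-\frac1\Gamma\Big)\big(\operatorname{Val}(x)-\operatorname{AVal}(x)\big).$$

The proof rests on the following lemma: in an acyclic flow, $k$ times as many failures cause at most $k$ times as much loss.

**Lemma 3.** *Let $x$ be an acyclic flow with value $W$ and adaptive loss $L:=W-\operatorname{AVal}(x)$. For every cut $S$ and every $F\subseteq\delta^+(S)$,*

$$x(\delta^+(S)\setminus F)\ge W-\lceil |F|/\Gamma\rceil L.$$

**Proof.** Discard the arcs without flow, and order the nodes topologically with $s$ first and $t$ last. Every cut $S'$ satisfies

$$x(\delta^+(S'))=W+x(\delta^-(S')). \tag{8}$$

This settles the case $F=\emptyset$.

Otherwise, replace each arc $e=(v,w)\in F$ by a path $v,v_e,w_e,w$ carrying $x_e$ units. Insert the pairs $v_e,w_e$ directly after $v$ in the order, keeping each pair consecutive. Add $v_e$ to $S$, and let $(v_e,w_e)$ take the place of $e$ in $F$. These changes affect neither $\operatorname{AVal}(x)$ nor the inequality to be proved.

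Let $k:=\lceil|F|/\Gamma\rceil$. Partition the nodes other than $s$ and $t$ into consecutive intervals $I_1,\dots,I_k$ so that each arc of $F$ lies inside an interval, and the set $F_i$ of such arcs inside $I_i$ has size at most $\Gamma$. Define the cuts

$$S_i:=\{s\}\cup I_1\cup\dots\cup I_{i-1}\cup(S\cap I_i).$$

We have $F_i\subseteq\delta^+(S_i)$, so (8) gives

$$W-L\le W+x(\delta^-(S_i))-x(F_i).$$

Since all arcs point forward, an arc entering $S_i$ has both ends in $I_i$ and also enters $S$. Thus, the sets $\delta^-(S_i)$ are disjoint subsets of $\delta^-(S)$. Summing over $i$ and using (8) again, we obtain

$$kL\ge x(F)-x(\delta^-(S))=W-x(\delta^+(S)\setminus F).\qquad\square$$

**Proof of Theorem 1.** With $W$ and $L$ as in Lemma 3, set $\theta:=L/\Gamma$. For a cut $S$, let $F:=\{e\in\delta^+(S):x_e>\theta\}$. Then

$$\sum_{e\in\delta^+(S)}\min\{x_e,\theta\}\ \ge\ W-\Big(\Big\lceil\frac{|F|}\Gamma\Big\rceil-\frac{|F|}{\Gamma}\Big)L\ \ge\ W-\Big(1-\frac1\Gamma\Big)L.$$

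Hence there is a flow $y$ of at least this value with $y_e\le\min\{x_e,\theta\}$ for all $e$. Subtracting $\Gamma\theta=L$ proves the theorem. □

Let $g(\beta):=\max\{0,2-1/\beta\}$.

**Corollary 1.** *If some acyclic adaptive maximum flow $x^*$ satisfies $\operatorname{AVal}(x^*)\ge\beta\operatorname{Val}(x^*)$, where $0<\beta\le1$, then*

$$\operatorname{AVal}(\tilde x)\ge g(\beta)\operatorname{AVal}(x^*).$$

*On acyclic networks, Problem (4) gives a $(2-1/\Gamma)$-approximation for the minimum adaptive loss.*

**Proof.** Theorem 1 gives $Z(x^*)\ge2\operatorname{AVal}(x^*)-\operatorname{Val}(x^*)$, so the first claim follows from (3). The second follows from Theorem 1 and (5). □

If a fraction $\beta$ survives without rerouting, acyclicity is not needed. The next result removes the factor (1) from Corollary 3 of Bertsimas et al. (2013).

**Theorem 2.** *If a flow $x$ has a decomposition with $\operatorname{RVal}(x)\ge\beta\operatorname{Val}(x)$, where $0<\beta\le1$, then $\operatorname{AVal}(\tilde x)\ge\beta\operatorname{AVal}(x)$.*

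**Proof.** Write $W$ and $A$ for $\operatorname{Val}(x)$ and $\operatorname{AVal}(x)$. By (3), we may assume $Z(x)<A$ and apply Lemma 1. Since $r_1\ge A$, we have $r_2<A\le W$. By (6),

$$1-p=\frac{\Gamma-a}{b-a}\le\frac\Gamma b\le\frac{(1-\beta)W}{W-r_2}.$$

Therefore,

$$A-Z(x)\le(1-p)(A-r_2)\le(1-\beta)W\,\frac{A-r_2}{W-r_2}\le(1-\beta)A.$$

The claim follows from (3). □

### 3.2. Hardness Results

We now show that Corollary 1 is optimal under either of two assumptions. The first is FPT ≠ W[1], which says that the existence of a $k$-clique in a graph with $\nu$ nodes cannot be decided in time $f(k)\nu^{O(1)}$ for a computable $f$.

The second is P ≠ NP together with statement (SC) below. For an undirected graph $J$ with $\nu\ge2$ nodes and nonnegative rational edge weights $c$, define

$$\psi(J):=\min_{0<|X|<\nu}\frac{c(\delta(X))}{|X|(1-|X|/\nu)}.$$

This is $\nu$ times the uniform sparsest cut value.

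> **(SC)** For every constant $K>1$, there is a polynomial-time map from 3-CNF formulas to pairs $(J,\tau)$ with rational $\tau>0$ such that $\psi(J)\le\tau$ for satisfiable formulas and $\psi(J)\ge K\tau$ for unsatisfiable ones.

This is the gap form of the result announced by OpenAI (2026); see also Bonnet (2026, Lemma 3). Because it comes from a recent preprint, we list it as an explicit hypothesis.

Call a network *$\beta$-resilient* if its optimal adaptive value $\mathrm{OPT}$ is at least $\beta$ times its maximum flow value. Corollary 1 applies to every $\beta$-resilient acyclic network.

**Theorem 3.** *Fix $\beta\in(0,1)$ and $\gamma>0$. Suppose that a deterministic polynomial-time algorithm performs one of the following tasks.*

*(a) On $\beta$-resilient acyclic networks, it returns a flow with adaptive value at least $(g(\beta)+\gamma)\mathrm{OPT}$.*

*(b) On acyclic networks, it returns a maximum flow whose adaptive loss is at most $2-\gamma$ times the smallest adaptive loss of a maximum flow.*

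*(c) On arbitrary $\beta$-resilient networks, it returns a flow with adaptive value at least $\gamma\,\mathrm{OPT}$.*

*Then FPT = W[1]. If (SC) holds, then also P = NP.*

The reduction passes through an auxiliary gap problem with an integer parameter $C\ge2$.

**Profitable Set Problem**

*Input:* A directed multigraph $H$ with node set $U\neq\emptyset$, integer node weights $w$, a set $T\subseteq U$, and an integer $d\ge1$. All numbers are given in unary. A set $X\subseteq U$ is *profitable* if $w(X)>|\delta_H^+(X)|$.

*Task:* Distinguish *positive* instances, in which some profitable $X$ has $|X\cap T|\le d$, from *$C$-negative* instances, in which every profitable $X$ has $|X\cap T|\ge Cd$.

**Lemma 4.** *Fix $C$. There is a reduction from $k$-clique, running in time $f(k)\nu^{O(1)}$, that maps yes-instances to positive instances and no-instances to $C$-negative instances. If (SC) holds, there is such a reduction from 3-CNF satisfiability running in polynomial time.*

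**Proof.** *Case: Clique.* We use a theorem of Lin (2018), in the form stated by Chen and Lin (2019, Theorem 2.4 of the arXiv version). Suppose that $6\mid k+1$ and $\lceil\nu^{6/(k+6)}\rceil>(k+6)!$, and let $\sigma:=\binom k2$. From a graph with $\nu$ nodes, one can construct in polynomial time a bipartite graph with sides $P$ and $Q$ such that:

- if there is a $k$-clique, some $\sigma$ nodes of $P$ have at least $\nu^{6/(k+1)}$ common neighbors;
- otherwise, any $\sigma$ nodes of $P$ have at most $(k+1)!$ common neighbors.

We arrange $6\mid k+1$ by adding at most five universal nodes and increasing $k$ accordingly. Let $\lambda:=2^{C\sigma}(k+1)!$. Add isolated nodes until Lin's size condition holds and $\nu^{6/(k+1)}>\lambda\sigma$.

Obtain $H$ by directing all edges of the bipartite graph from $Q$ to $P$. Give each node of $P$ weight $-\lambda$ and each $v\in Q$ weight $\deg(v)-\sigma+1$. Set $T:=P$ and $d:=\sigma$. If $n_v$ denotes the number of neighbors of $v$ in $X$, then

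$$w(X)-|\delta_H^+(X)|=\sum_{v\in X\cap Q}(n_v-\sigma+1)-\lambda|X\cap P|.$$

In a yes-instance, the $\sigma$ nodes and their common neighbors form a profitable set. In a no-instance, suppose that $|X\cap P|<C\sigma$. If $X\cap P=\emptyset$, the displayed quantity is nonpositive. Otherwise it is nonpositive because

$$\sum_{v\in X\cap Q}(n_v-\sigma+1)\le\sum_{v\in Q}\binom{n_v}{\sigma}\le\binom{|X\cap P|}{\sigma}(k+1)!\le\lambda.$$

*Case: Satisfiability.* Choose $r$ with $2^{r-1}\ge C$, and apply (SC) with $K:=6r$. Replace each node pair of weight $c_e$ by $\min\{\lceil\nu c_e/\tau\rceil,K\nu^2\}$ parallel edges. If the formula is satisfiable, some set $X_0$ with $0<|X_0|\le\nu/2$ now has at most $2\nu|X_0|$ boundary edges. Otherwise, every set $X_0$ has at least $K\nu|X_0|(1-|X_0|/\nu)$ boundary edges.

Let $H$ be the $r$th Cartesian power of this multigraph, with each edge replaced by two opposite arcs. Give every node weight $3r\nu$, and set $T:=U$ and $d:=\lfloor(\nu/2)^r\rfloor$. In the satisfiable case, $X:=X_0^r$ has at most $d$ nodes and at most $2r\nu|X|$ outgoing arcs, so it is profitable.

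In the unsatisfiable case, let $X\subseteq U$ have density $\mu$. Write $\operatorname{Var}_i$ for the variance over coordinate $i$ under the uniform distribution. Apply the boundary bound on every axis-parallel line, and then the inequality of Efron and Stein (1981):

$$|\delta_H^+(X)|\ge K\nu^{r+1}\sum_{i=1}^r\mathbb E\operatorname{Var}_i(\mathbf 1_X)\ge K\nu^{r+1}\operatorname{Var}(\mathbf 1_X)=6r\nu|X|(1-\mu).$$

A profitable set therefore has $\mu>1/2$, and so $|X|>\nu^r/2\ge Cd$. □

The next lemma combines several instances into one acyclic network. If exactly one of them is positive, every good flow must reserve capacity for that instance.

**Lemma 5.** *Fix a rational $\kappa\ge0$ and an integer $\ell\ge3$, and let $\varepsilon:=1/\ell$. From $\ell$ instances of the profitable set problem, one can construct in polynomial time an acyclic network with maximum flow value $\kappa+2+\varepsilon$, a number $\Gamma$, and linear functions $\xi_1,\dots,\xi_\ell$ with $\sum_i\xi_i(x)\le1$ for every flow $x$. If instance $j$ is positive and all others are $2\ell^2$-negative, then:*

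*(i) every flow $x$ satisfies $\operatorname{AVal}(x)\le\kappa+\varepsilon+\xi_j(x)$;*

*(ii) some maximum flow $x^*$ satisfies $\operatorname{AVal}(x^*)\ge(1-2\varepsilon)(\kappa+1)$.*

**Proof.** Let instance $i$ be $(H_i,w,T_i,d_i)$, with node set $U_i$, and let $U$ be the disjoint union of the $U_i$. The construction does not depend on $j$.

*Covering.* Take a prime $q\ge\max_i\{|T_i|,\ell d_i\}$ of polynomial size. Identify each $T_i$ with a subset of $\mathbb Z_q$, and let $\Omega:=\mathbb Z_q^2$. A node $v\in T_i$ *covers* $\omega=(\omega_1,\omega_2)$ if

$$(\omega_1v+\omega_2)\bmod q<\lfloor q/(\ell d_i)\rfloor.$$

For uniformly random $\omega$, these events are pairwise independent over $v\in T_i$. Their common probability $p_i$ lies between $1/(2\ell d_i)$ and $1/(\ell d_i)$. Thus, at most $d_i$ nodes of $T_i$ cover at most an $\varepsilon$ fraction of $\Omega$. By Chebyshev's inequality, at least $2\ell^2d_i$ nodes leave uncovered a fraction of at most $1/(2\ell^2d_ip_i)\le\varepsilon$.

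*The base digraph.* The digraph $D$ has the nodes in $U$, two further nodes $o$ and $z$, and a *channel* node $(i,\omega)$ for each $i\le\ell$ and $\omega\in\Omega$. Write $w_v^+:=\max\{w_v,0\}$ and $w_v^-:=\max\{-w_v,0\}$. The *ordinary* arcs of $D$ are:

- the arcs of $H_1,\dots,H_\ell$;
- for each $v\in U$, $w_v^++1$ arcs from $o$ to $v$ and $w_v^-+1$ arcs from $v$ to $z$.

The *rigid* arcs of $D$ are:

- a loop at every node;
- an arc from $z$ to every channel, and from every channel to $o$;
- an arc from $v\in U_i$ to $(i',\omega)$ whenever $i'=i$, or $v\in T_i$ covers $\omega$.

The digraph $D$ is strongly connected. Let it have $n$ nodes and $m$ arcs, and put $B:=\sum_{v\in U}(w_v^++1)$.

Call a node set $Y$ *closed* if $o\in Y$ and no rigid arc leaves $Y$. If $Y$ is closed and $z\notin Y$, the number of ordinary arcs leaving it is

$$B-\sum_{i=1}^\ell\big(w(Y\cap U_i)-|\delta_{H_i}^+(Y\cap U_i)|\big). \tag{9}$$

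Under the hypothesis on $j$, we claim:

> (∗) A closed set $Y$ with fewer than $B$ outgoing ordinary arcs contains $(j,\omega)$ for at least a $1-\varepsilon$ fraction of all $\omega$.

Indeed, if $z\in Y$, then $Y$ contains every channel. Otherwise, (9) shows that some $Y\cap U_i$ is profitable, and hence nonempty. If $i=j$, then $Y$ contains every $(j,\omega)$. If $i\ne j$, then $|Y\cap T_i|\ge2\ell^2d_i$. These nodes cover at least a $1-\varepsilon$ fraction of $\Omega$, and $Y$ contains the corresponding channels $(j,\omega)$.

*The network.* Set

$$\eta:=\frac{1}{\ell mn},\qquad N:=\frac{4nB}{\eta},\qquad\Gamma:=N(B-1)+n.$$

The nodes are $s$, $t$, the elements of $\Omega$, and copies $v^0,\dots,v^N$ of every node $v$ of $D$. The arcs are:

- for each arc $(v,v')$ of $D$ and each *step* $k=1,\dots,N$, an arc from $v^{k-1}$ to $v'^{\,k}$ of the same kind;
- ordinary arcs $(o^0,v^0)$ and $(v^N,o^N)$ for all $v\ne o$, and an ordinary arc $(o^N,t)$;
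- a rigid *exit* arc from $(i,\omega)^N$ to $\omega$ for every channel;
- a rigid arc $(\omega,t)$ of capacity $1/|\Omega|$ for every $\omega$;
- a rigid arc $(s,o^0)$ of capacity $2+\varepsilon$, and a rigid *bypass* $(s,t)$ of capacity $\kappa$.

All unspecified capacities equal 3. Finally, each rigid arc is split into $\ell\Gamma$ parallel arcs that share its capacity equally. We continue to refer to such a bundle as one rigid arc.

The network is acyclic and has polynomial size. Its maximum flow value is $\kappa+2+\varepsilon$, attained on the bypass and the path $s,o^0,\dots,o^N,t$. Let $\xi_i(x)$ be the total flow on the exit arcs of the channels $(i,\omega)$, $\omega\in\Omega$. The capacities of the arcs $(\omega,t)$ give $\sum_i\xi_i(x)\le1$.

*Proof of (i).* Let $X\subseteq U_j$ be profitable with $|X\cap T_j|\le d_j$. Let $Y$ consist of $o$, the set $X$, all channels $(j,\omega)$, and all channels $(i,\omega)$ with $\omega$ covered by $X\cap T_j$. This set is closed. By (9), at most $B-1$ ordinary arcs leave it.

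Consider the cut formed by $s$ and all copies of the nodes of $Y$. At most $N(B-1)+(n-1)+1=\Gamma$ ordinary arcs leave this cut. After their removal, only the bypass and the exit arcs of the channels in $Y$ remain. The bypass carries at most $\kappa$, and the exit arcs with index $j$ carry $\xi_j(x)$. The other remaining exit arcs end at covered nodes $\omega$, so together they carry at most $\varepsilon$.

*Construction of $x^*$.* For each arc of $D$, choose a simple cycle through it. Adding these cycles gives a circulation $c$ with $c_e\ge1$ for all $e$ and $\sum_ec_e\le mn$. Let $x^*$ be the sum of four flows.

1. Send $\kappa$ units on the bypass.
2. For each $\omega$, send $1/|\Omega|$ units along $s,o^0,(j,\omega)^0,\dots,(j,\omega)^N,\omega,t$.
3. Put $\eta c_e$ units on every copy of every arc $e$ of $D$. This respects conservation in layers $1,\dots,N-1$. Supply layer $0$ from $s$ through $o^0$, and drain layer $N$ to $t$ through $o^N$. This flow has value at most $\eta mn=\varepsilon$.
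4. Send the unused capacity of $(s,o^0)$, which is at least 1, along $s,o^0,\dots,o^N,t$.

The sum is a feasible maximum flow. Split it equally within each bundle. After any $\Gamma$ failures, each rigid arc then retains at least a $1-\varepsilon$ fraction of its flow.

*Proof of (ii).* Fix a cut $S$, and let $\Phi$ be the flow of $x^*$ on the rigid arcs leaving $S$, excluding the bypass. If $\Phi\ge1-\varepsilon$, the cut retains at least

$$(1-\varepsilon)(\kappa+1-\varepsilon)\ge(1-2\varepsilon)(\kappa+1)$$

after any failures. Suppose therefore that $\Phi<1-\varepsilon$. By part 4 of the flow, all copies of $o$ lie in $S$.

Let $Y_k:=\{v:v^k\in S\}$. Call step $k$ *clean* if none of its rigid arcs leaves $S$, and *steady* if it is clean and $Y_{k-1}=Y_k$. Every arc of a step carries at least $\eta$, so fewer than $1/\eta$ steps are not clean. The clean steps thus form at most $1/\eta$ consecutive runs. In a clean step, the copies of the loops force $Y_{k-1}\subseteq Y_k$, so each run has at most $n$ steps that are not steady. Altogether, at most $2n/\eta$ steps are not steady.

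In a steady step $k$, the set $Y_k$ is closed. For each $(j,\omega)\in Y_k$, the rigid path $(j,\omega)^k,\dots,(j,\omega)^N,\omega,t$ leaves $S$. These paths are arc-disjoint, and each carries at least $1/|\Omega|$. Since $\Phi<1-\varepsilon$, the set $Y_k$ contains less than a $1-\varepsilon$ fraction of the channels $(j,\omega)$. By (∗), at least $B$ ordinary arcs of step $k$ leave $S$.

Summing over the steady steps, the number of such arcs is at least

$$\Big(N-\frac{2n}{\eta}\Big)B=NB-\frac N2=\Gamma+\frac N2-n\ge\Gamma+\frac1\eta.$$

Each carries at least $\eta$. After any $\Gamma$ failures, the cut therefore retains at least $1+(1-\varepsilon)\kappa$, which proves (ii). □

**Proof of Theorem 3.** We first choose $\kappa$ and $\ell$ so that, whenever exactly one instance in Lemma 5 is positive and the others are $2\ell^2$-negative, the assumed algorithm returns a flow $x$ with

$$\operatorname{AVal}(x)>\kappa+2\varepsilon. \tag{10}$$

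*Case (a).* Choose a rational $\kappa\ge0$ with

$$\frac{\kappa+1}{\kappa+2}>\beta\qquad\text{and}\qquad\frac{\kappa}{\kappa+1}<g(\beta)+\gamma.$$

If $\beta<1/2$, take $\kappa=0$. Otherwise take $\kappa$ slightly above $(2\beta-1)/(1-\beta)$, where the two fractions equal $\beta$ and $g(\beta)$. For large $\ell$, part (ii) of Lemma 5 shows that the network is $\beta$-resilient, and $(g(\beta)+\gamma)(1-2\varepsilon)(\kappa+1)>\kappa+2\varepsilon$.

*Case (b).* Take $\kappa=0$. By (ii), the smallest adaptive loss of a maximum flow is at most $1+3\varepsilon$. Hence $\operatorname{AVal}(x)\ge2+\varepsilon-(2-\gamma)(1+3\varepsilon)$, which exceeds $2\varepsilon$ for large $\ell$.

*Case (c).* Take $\kappa=0$, lower the capacity of $(s,o^0)$ to $1+\varepsilon$, and add an ordinary arc $(o^N,o^0)$ of capacity 3. In part 4 of $x^*$, let one unit circulate through the new arc instead of traveling from $s$ to $t$. The new arc does not leave the cut used for (i), and every rigid arc on $s,o^0,\dots,o^N$ still carries at least one unit. The proofs of (i) and (ii) therefore remain valid. For large $\ell$, we have $1-2\varepsilon\ge\beta(1+\varepsilon)$ and $\gamma(1-2\varepsilon)>2\varepsilon$, which gives (10).

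*Discarding an instance.* Suppose that we are given $\ell$ instances, each positive or $2\ell^2$-negative. Build the network and run the algorithm up to its polynomial time bound. If it returns a feasible flow $x$, discard an instance $i$ with smallest $\xi_i(x)$, so that $\xi_i(x)\le\varepsilon$. Otherwise discard any instance.

If $j$ is the only positive instance, then (i) and (10) give $\xi_j(x)>\varepsilon$, so $j$ is kept. Thus, whenever there is a positive instance, at least one remains.

*Deciding the source problem.* A clique instance splits into two instances with fewer nodes, according to whether a chosen node belongs to the clique. It is a yes-instance if and only if one of the two is.

We keep a list of fewer than $\ell$ instances, starting with the input. In each round, we answer yes if some member has $k=0$, delete the other members without nodes, and split all remaining members. While the list has at least $\ell$ members, we apply Lemma 4 with $C=2\ell^2$ to $\ell$ of them and discard one as above. We answer no when the list is empty.

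These operations preserve whether the list contains a yes-instance. There are at most $\nu+1$ rounds, each with at most $\ell$ discards, and the clique parameter in the list never increases. The total time is $f(k)\nu^{O(1)}$, so FPT = W[1]. Under (SC), the same procedure, splitting on the value of a variable, decides 3-CNF satisfiability in polynomial time. □

## 4. The Path-Based Formulation

We return to arbitrary networks. Define

$$\varphi(\beta):=\begin{cases}\dfrac{4\beta}{(1+\beta)^2},&0\le\beta\le 1/3,\\[2ex]\dfrac{9\beta-1}{8\beta},&1/3\le\beta\le1.\end{cases}$$

This function is continuous and increasing.

### 4.1. Approximation Results

**Theorem 4.** *Let $x$ be a decomposed flow with $W:=\operatorname{Val}(x)>0$ and $R:=\operatorname{RVal}(x)$. Then*

$$Z(x)\ge R-\tfrac18(W-R)\qquad\text{and}\qquad Z(x)\ge\varphi(R/W)\,R.$$

*In particular, if a flow $x^*$ of maximum robust value satisfies $\operatorname{RVal}(x^*)\ge\beta\operatorname{Val}(x^*)$, then $\operatorname{RVal}(\tilde x)\ge\varphi(\beta)\operatorname{RVal}(x^*)$.*

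**Proof.** We may assume $Z(x)<R$, so that Lemmas 1 and 2 apply. Since $r_1\ge R$, we have $r_2<R$. Put

$$L:=W-R,\qquad \mu:=R-r_2\in(0,R],\qquad \zeta:=1-\Gamma/b,\qquad\alpha:=a/b.$$

Then $p=\zeta/(1-\alpha)$, and inequalities (6) and (7) read

$$\zeta\ge\frac{\mu}{L+\mu},\qquad r_1-r_2\ge\frac{\mu}{\zeta+\alpha}.$$

The numbers $1-\alpha$ and $\zeta+\alpha$ sum to $1+\zeta$. Therefore,

$$Z(x)-r_2=p(r_1-r_2)\ge\frac{\zeta\mu}{(1-\alpha)(\zeta+\alpha)}\ge\frac{4\zeta\mu}{(1+\zeta)^2}.$$

Since $(1-\zeta)/(1+\zeta)$ decreases in $\zeta$, it follows that

$$R-Z(x)\le\mu\Big(\frac{1-\zeta}{1+\zeta}\Big)^2\le\frac{\mu L^2}{(L+2\mu)^2}. \tag{11}$$

We have $(L+2\mu)^2\ge8L\mu$, so the right-hand side is at most $L/8$. This proves the first inequality, which coincides with the second when $R/W\ge1/3$.

If $R/W\le1/3$, then $\mu\le R\le L/2$. The right-hand side of (11) increases in $\mu$ on $[0,L/2]$, so it is at most

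$$R\Big(\frac{W-R}{W+R}\Big)^2=\big(1-\varphi(R/W)\big)R.$$

The statement about $\tilde x$ follows from (3) and the monotonicity of $\varphi$. □

Bertsimas et al. (2013, Corollary 4) also consider the *total value* $\operatorname{Val}(x)+\operatorname{RVal}(x)$, for which they state a ratio of about $0.28$.

**Corollary 2.** *On arbitrary networks, the minimum robust loss can be approximated within $9/8$, and the maximum total value within $25/27$, each by solving one LO problem.*

**Proof.** Theorem 4 gives $W-Z(x)\le\frac98(W-R)$, so the first claim follows from (5).

For the second, drop the constraint $\operatorname{Val}(x)=W$ from Problem (4) and add $\operatorname{Val}(x)$ to its objective. The resulting flow has total value at least $\operatorname{Val}(x)+Z(x)$ for every flow $x$. By Theorem 4, it suffices to bound $(1+\beta\varphi(\beta))/(1+\beta)$ from below on $[0,1]$.

For $\beta\le1/3$, this quotient equals $(1+4y^2)(1-y)$ with $y=\beta/(1+\beta)\in[0,1/4]$. Its minimum is $25/27$, attained at $y=1/6$. For $\beta\ge1/3$, it equals $(7+9\beta)/(8+8\beta)\ge15/16$. □

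### 4.2. Tightness

**Theorem 5.** *For every $\beta\in(0,1)$ and $\gamma>0$, there is a network with three nodes in which every flow $x^*$ of maximum robust value satisfies $\operatorname{RVal}(x^*)\ge\beta\operatorname{Val}(x^*)$, while every optimal solution of the LO model satisfies*

$$\operatorname{RVal}(\tilde x)\le(\varphi(\beta)+\gamma)\operatorname{RVal}(x^*).$$

**Proof.** Take rationals $\beta_0\in(0,1/3]$ and $\kappa\ge0$, and positive integers $a,b$ with $\Gamma:=2a=(1-\beta_0)b$. Let $y:=2\beta_0/(1+\beta_0)$, and let $M$ be a large integer. The network has:

- $a$ arcs of capacity $(1-y)/a$ and $M$ small arcs of capacity $y/M$ from $s$ to $v$;
- $b$ arcs of capacity $1/b$ from $v$ to $t$;
- $M$ small arcs of capacity $\kappa/M$ from $s$ to $t$.

Its maximum flow value is $1+\kappa$. Saturate the arcs from $s$ to $t$, and send $u_eu_{e'}$ units on each two-arc path $(e,e')$. Failures of small arcs destroy $O(1/M)$ units in total. If $i$ of the $a$ large arcs fail, the surviving flow through $v$ is, up to this error, at least

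$$\Big(1-\frac{(1-y)i}{a}\Big)\Big(1-\frac{\Gamma-i}{b}\Big).$$

This expression is concave in $i$ and equals $\beta_0$ at $i=0$ and at $i=a$. The optimal robust value is therefore at least $\kappa+\beta_0-O(1/M)$.

For a given $\theta$, the objective of the LO model is at most $\kappa+\min\{a\theta+y,\,b\theta\}-\Gamma\theta$. This bound has the unique maximizer $\theta^*=y/(b-a)$. It is attained for large $M$, because $\theta^*\le1/b$ and $\theta^*\le(1-y)/a$. Hence every optimal solution puts $\theta^*$ units on each arc from $v$ to $t$. Removing $\Gamma$ of these arcs leaves

$$\kappa+(b-\Gamma)\theta^*=\kappa+\frac{4\beta_0^2}{(1+\beta_0)^2}.$$

Let $\beta':=(\kappa+\beta_0)/(\kappa+1)$. If $\kappa=0$ or $\beta_0=1/3$, the last display equals $\varphi(\beta')(\kappa+\beta_0)$. These two choices realize every rational $\beta'\in(0,1)$. Taking $\beta'$ slightly above $\beta$ and $M$ large proves the theorem. □

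## 5. Conclusions

We have studied how the approximability of flows under arc failures depends on the fraction of an optimal flow that survives. For adaptive flows on acyclic networks, the LO model achieves the ratio $\max\{0,2-1/\beta\}$. No polynomial-time algorithm achieves a larger constant unless FPT = W[1] or, given (SC), unless P = NP. For path-based flows on arbitrary networks, the worst-case ratio of the same model is exactly $\varphi(\beta)$.

It remains open whether another algorithm beats $\varphi(\beta)$ in the path-based formulation. Our hardness construction does not decide this, because the flow in Lemma 5 relies on rerouting to collect many small capacities from different layers.
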